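# Auto-Bidding under Return-on-Spend Constraints at the Win-Rate Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-bidder that cannot observe values can add a quantile of past prediction errors to its prediction and bid a multiple of the sum. Han et al. (2026) use the quantile level $1-\alpha/T$ over $T$ auctions. This covers all the values, but lets the true return-on-spend (RoS) violation grow linearly. We ask which level is right when RoS must hold for the true values and competitors may be better informed. The answer is the bidder's own win rate. We characterize the largest reward that can be guaranteed from calibration scores without value feedback, and show that optimal bids use this level. We then give an online algorithm that attains this reward without knowing the price distribution. With $K$ calibration groups of $n$ samples each, its regret and true RoS violation are $\tilde O(\sqrt{KT}+T/\sqrt n)$ in second-price auctions, and $\tilde O(K^{4/9}T^{5/9}+T/\sqrt n)$ in truthful auctions for divisible lots. Both rates are minimax optimal up to logarithms.

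## 1 Introduction

Auto-bidding agents maximize an advertiser's value subject to a budget and an RoS target. Conversions arrive late, so an agent may run a whole campaign on predicted values. Han et al. [11] correct a prediction $\hat\mu(z)$ by a conformal quantile $d$ of the scores $v-\hat\mu(z)$. They then bid $\kappa(\hat\mu(z)+d)$, where $\kappa$ is a pacing multiplier.

Their level $1-\alpha/T$ is chosen for coverage. The resulting guarantee lets spend exceed true value by the factor $1+d_{\max}/v_{\min}$, where $d_{\max}$ is the largest error of the adjusted value and $v_{\min}$ is the smallest value. No other fixed level repairs this (Section 4). The difficulty is the winner's curse: if competitors have information about the prediction error, the impressions won are not representative of the calibration data. This leads to our question:

> *Which quantile should an auto-bidder use if RoS must hold for the true values, however those values are related to prices?*

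A bidder who wins a fraction $q$ of the impressions receives, at worst, the lowest fraction $q$ of the scores. One more impression then adds the $q$-quantile. The right level therefore depends on prices and has to be learned while bidding. We make three contributions.

(i) We determine the best reward that can be guaranteed without value feedback (Theorem 1). Among all bidding rules, the optimal ones have the form used in [11], with the level set to the win rate (Theorem 2).

(ii) We attain this reward online with sublinear violation of the true RoS constraint (Theorem 3). The feature space is arbitrary. We need no independence between values and prices, no lower bound on values, and no Slater condition.

(iii) We prove matching lower bounds in $T$, $K$ and $n$ (Theorem 4). The exponent of $T$ is $1/2$ for single impressions and $5/9$ for divisible lots.

### 1.1 Related Work

**Auto-bidding with constraints.** For known values and i.i.d. truthful auctions, Feng et al. [9] obtain $\tilde O(\sqrt T)$ regret and violation. We use their multiplier and the non-stationarity measure of Balseiro et al. [3]. Building on Sinha and Vaze [17], Yu et al. [21] remove Slater's condition for convex, fully observed problems with stochastic constraints. Our restart scheme serves the same purpose for a nonconvex problem with partial feedback.

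**Auto-bidding without knowing the values.** Vijayan et al. [19] obtain $\tilde O(\sqrt T)$ bounds. They observe the values won and the entire allocation curve, and their benchmark multiplies mean value by mean allocation. Hu et al. [13] treat contextual first-price auctions, assuming observed outcomes, Slater's condition, and conditional independence of outcomes and competing bids. Shekhar and Howard [16] conformally certify a finite catalog of pacing policies against forecast errors. None of these works treats unobserved values that depend arbitrarily on prices.

**Adverse selection.** The lowest-fraction bound is the trimming bound of Horowitz and Manski [12] and Lee [14]. Its variational form is due to Rockafellar and Uryasev [15]. With a single feature, our worst case is Akerlof's lemons market [1]. Worst cases over information structures are studied by Carroll [5] and by Brooks and Du [4].

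**Learning with partial feedback.** Our second-price learner adapts the estimators of [20, 10]. The learner for lots combines exponential weights with an optimistic bonus [2], different learning rates at different scales [7], and estimation of an integral from random queries of its integrand [6].

## 2 Problem Setting

### 2.1 Auto-Bidding Problem

Request $t\in[T]$ has a feature $z_t$ and offers a unit mass of impressions $u\in[0,1]$. Impression $u$ has a value $v_t(u)\in[0,1]$ and a critical bid $\theta_t(u)\in[0,1]\cup\{\infty\}$. A bid $b\in\mathbb R$ gives the allocation, payment and reward

$$x_t(b)=\int_{\theta_t(u)\le b}du,\qquad p_t(b)=\int_{\theta_t(u)\le b}\theta_t(u)\,du,\qquad r_t(b)=\int_{\theta_t(u)\le b}v_t(u)\,du .$$

A negative bid abstains. This is the usual representation of a truthful auction by posted prices. We distinguish two classes of requests.

- A request is **indivisible** if $\theta_t$ and $v_t$ are constant in $u$, as in a second-price auction.
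- Otherwise it is a **divisible lot**, such as a batch of auctions with one bid and one aggregate report.

Taking only $v_t$ constant gives the reward $v_tx_t(b)$ of [11].

The bidder sees $z_t$, bids $b_t$, and observes only $x_t(b_t)$ and $p_t(b_t)$. She wants to maximize $\mathrm{Reward}=\sum_t r_t(b_t)$. The constraints on $\mathrm{Spend}=\sum_t p_t(b_t)$ are $\mathrm{Spend}\le\rho T$, with $\rho\in(0,1]$, and $\mathrm{Spend}\le\mathrm{Reward}$.

### 2.2 Auto-Bidding with Uncertainty

The bidder has a predictor $\hat\mu(z)\in[0,1]$ and a partition of the features into groups $k(z)\in[K]$, with $K\le T$. Write $m_t=\hat\mu(z_t)$ and $k_t=k(z_t)$. The score is $s_t(u)=v_t(u)-m_t$. When the argument $u$ is omitted, it is drawn uniformly at random.

**Assumption 1 (Independent Requests).** The requests are independent.

**Assumption 2 (Calibrated Groups).** For every $t$, the law of $s_t$ given $k_t=k$ is a fixed distribution $F_k$ on $[-1,1]$. The bidder's calibration data consist of $n$ independent draws from each $F_k$, independent of the requests.

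The groups correspond to the prediction bins in the experiments of [11]. Nothing is assumed about the dependence between scores and critical bids.

Let $\mathcal P_t$ be the law of $(z_t,\theta_t)$ and let $\bar{\mathcal P}$ be the average of these laws. Put $\mathrm{MD}=\sum_t\mathsf d_{\rm TV}(\mathcal P_t,\bar{\mathcal P})$.

## 3 Main Results

### 3.1 Uncertainty Quantification of the Value Won

Let $Q_k$ be the quantile function of $F_k$, and define

$$L_k(q)=\int_0^qQ_k(y)\,dy,\qquad H_k(d)=\int(d-s)_+\,dF_k(s).$$

Let $\hat F_k$ and $\hat H_k$ be the empirical versions. We call $d\in[-1,1]$ a *$q$-quantile* of $F_k$ if $F_k(d-)\le q\le F_k(d)$. The following facts are standard.

**Lemma 1.**

(a) For all $b$ and $d$, we have $r_t(b)\ge(m_t+d)x_t(b)-\int_0^1(d-s_t(u))_+\,du$.

(b) $L_k(q)=\max_{d\in[-1,1]}\{dq-H_k(d)\}$, and the maximizers are exactly the $q$-quantiles.

(c) With probability at least $1-\alpha$,
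$$\sup_{k,d}|\hat H_k(d)-H_k(d)|\le\delta:=\min\big\{2,\sqrt{2\ln(2K/\alpha)/n}\big\}.$$

See Appendix A.1 for the proof. By (a), any adjustment $d$ is safe on average if the bidder deducts $H_k(d)$ in every auction, including the auctions she loses.

### 3.2 Offline Optimum under Adverse Selection

A *rule* is a measurable map $\pi$ from features to bids. Under $\bar{\mathcal P}$, let $\omega_k$ be the probability of group $k$; groups with $\omega_k=0$ are ignored. Let $q_k(\pi)=\mathbb P(\theta\le\pi(z)\mid k(z)=k)$ be the win rate, and put

$$W(\pi)=\mathbb E[\hat\mu(z)\mathbf 1\{\theta\le\pi(z)\}]+\sum_k\omega_kL_k(q_k(\pi)),\qquad P(\pi)=\mathbb E[\theta\,\mathbf 1\{\theta\le\pi(z)\}].$$

Let $\mathcal R$ be the closed convex hull of the points $(W(\pi),P(\pi))$. Our benchmark is

$$\mathrm{OPT}=\max\{W:(W,P)\in\mathcal R,\ P\le W,\ P\le\rho\}.\tag{1}$$

**Theorem 1.** Let the requests be i.i.d.

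(a) A rule $\pi$ has expected spend $P(\pi)$ and expected reward at least $W(\pi)$ per auction.

(b) Fix the law of $(z,\theta(\cdot))$ and the laws $F_k$. Suppose that $\hat\mu(z)+s\in[0,1]$ for all $z$ and all $s\in\operatorname{supp}F_{k(z)}$. For every online algorithm, even one that knows these laws, some market with these laws has
$$\tfrac1T(\mathbb E\,\mathrm{Reward},\ \mathbb E\,\mathrm{Spend})\in\mathcal R.$$
In particular, an algorithm that meets both constraints in expectation in all such markets earns at most $T\cdot\mathrm{OPT}$ in one of them.

See Appendix A.2 for the proof. Since $\mathcal R$ is compact, allowing $o(T)$ violation adds only $o(T)$ to this limit. If each group is a single feature, the support condition is automatic. In that case $F_k$ determines the whole conditional law of the value, so no further historical pairs $(z,v)$ can improve on (1).

**Theorem 2 (Win-rate quantile).**

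(a) For every $\kappa>0$, the quantity $\kappa W-P$ is maximized over all rules by a rule of the form
$$\pi(z)=\kappa\big(\hat\mu(z)+d_{k(z)}\big),\qquad d_k\text{ a }q_k(\pi)\text{-quantile of }F_k.\tag{2}$$

(b) Let $\pi$ be any maximizer and let $d_k$ be $q_k(\pi)$-quantiles. Almost surely, $\pi$ wins when $\theta<\kappa(\hat\mu(z)+d_{k(z)})$ and loses when $\theta>\kappa(\hat\mu(z)+d_{k(z)})$.

(c) Let $(W^*,P^*)$ solve (1), with $P^*>0$ and $W^*<\max_{\mathcal R}W$. Then it maximizes $\kappa W-P$ over $\mathcal R$ for some $\kappa>0$. Hence every rule in a finite mixture attaining it acts as in (2), up to ties.

See Appendix A.3 for the proof. The conditions in (c) say that the bidder spends something and that the constraints matter. Thus the additive bid of [11] is optimal among all rules once its level is changed to the win rate.

### 3.3 Online Bidding at the Win-Rate Quantile

Condition (2) can have many suboptimal solutions, as it does in the markets of Appendix A.6. We therefore search over $d$ globally. Given a multiplier $\kappa_t$, define

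$$h_t(d)=f_t(d)-\hat H_{k_t}(d),\qquad f_t(d)=\int_0^1\big(m_t+d-\theta_t(u)/\kappa_t\big)_+\,du .$$

This is an unknown convex function minus a known one. The bid $b=\kappa_t(m_t+d)$ reveals both the value and the right derivative of $f_t$ at $d$:

$$f_t(d)=(m_t+d)x_t(b)-p_t(b)/\kappa_t,\qquad f_t'(d)=x_t(b).\tag{3}$$

Set $\beta=1/2$ if all requests are indivisible and $\beta=5/9$ otherwise. Let $S=T/K$.

**Lemma 2.** For each group there is a learner that plays $d_t\in[-2,2]$, observes (3) and a weight $a_t\in[0,1]$, and satisfies
$$\mathbb E\sum_{\rm calls}a_t\big(h_t(d)-h_t(d_t)\big)\le C_1\ln(2S)\,\big(S^\beta+S^{\beta-1}\,\mathbb E[\#\text{calls}]\big)$$
for every $d\in[-1,1]$. Here $C_1$ is an absolute constant. Whether the learner is called, and the pair $(a_t,f_t)$, may depend on anything except its current and future random draws.

See Appendix A.4 for the proof. For lots, the learner uses values to compare about $S^{1/9}$ cells, and derivatives to search within a cell. It samples derivatives symmetrically around its current point. Such sampling costs nothing on the convex part $f_t$, and the cells are chosen so that it costs little on $\hat H_k$.

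**Algorithm 1: Online Bidding at the Win-Rate Quantile**

*Input:* $T$, $\rho$, $\alpha$, the calibration data, and a number $M\ge0$. Set $V=C_0(K^{1-\beta}T^\beta\ln(2T)+M)$ for a large absolute constant $C_0$.

Run epochs $j=0,1,\dots$. At the start of epoch $j$, set $D=2^j$, reset the $K$ learners, and set $(\lambda,\nu)=(1/T,1/T)$. In each round $t$:

1. If the remaining budget is below $1$, abstain from now on.
2. Obtain $d_t$ from the learner of group $k_t$, without showing it $z_t$.
3. Bid $b_t=\kappa_t(m_t+d_t)$, where $\kappa_t=(1+\lambda_t)/(\lambda_t+\nu_t)$.
4. Compute the credited value $w_t=(m_t+d_t)x_t(b_t)-\hat H_{k_t}(d_t)+\delta$, and put $g_t=(p_t(b_t)-w_t,\ p_t(b_t)-\rho)$.
5. Give the learner (3) and the weight $a_t=(1+\lambda_t)/(2D)$.
6. Let $(\lambda_{t+1},\nu_{t+1})$ be the projection of $(\lambda_t,\nu_t)+Dg_t/\sqrt T$ onto $[1/T,D]^2$.
7. If a coordinate of the epoch's sum of the $g_t$ exceeds $V$, declare an *overflow* and start the next epoch.

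**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 never exceeds the budget. With probability at least $1-\alpha$, the calibration data are such that the following hold conditionally on them.

(a) With probability at least $1-\alpha$,
$$\mathrm{Spend}-\mathrm{Reward}\le O\big(V\ln(2T/\alpha)\big)+2\delta T.$$

(b) If $\mathrm{MD}\le M$, then
$$T\cdot\mathrm{OPT}-\mathbb E\,\mathrm{Reward}\le O\big(V\ln(2T)/\rho\big)+2\delta T.$$

See Appendix A.5 for the proof. Both bounds concern the true values, and (a) holds however large $\mathrm{MD}$ is. In contrast with [11], the violation per auction vanishes as $T$ and $n$ grow, even if the prediction errors stay large. The benchmark also differs from their hindsight optimum: by Theorem 1, it is the most that can be guaranteed with vanishing violation.

### 3.4 Optimality of the Rates

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Fix $T\ge K\ge1$, $n\ge1$, either class of requests, and any algorithm. Then some i.i.d. market of that class with $\rho=1$ has
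$$\max\big\{T\cdot\mathrm{OPT}-\mathbb E\,\mathrm{Reward},\ \mathbb E[\mathrm{Spend}-\mathrm{Reward}]\big\}\ge c\Big(K^{1-\beta}T^\beta+\frac T{\sqrt n}\Big).$$

See Appendix A.6 for the proof. Theorem 3, with $M=0$ and $\alpha=1/(2T)$, matches this up to logarithms. For fixed $K$, a bidder who sees only aggregate allocation and spend therefore loses an extra factor $T^{1/18}$ in the learning term. The hard lots have values that vary within a lot. For fractional allocations with a single value per request, we claim only the upper bound.

## 4 Worked Examples

All examples have one feature, indivisible requests and $\rho=1$. The figures are computed in closed form.

**No fixed level works.** Let $v$ be uniform on $[0,1]$. Suppose that a constant adjusted value $\hat v$ is passed to an algorithm with $o(T)$ regret and violation for the problem with known value $\hat v$.

- If $\hat v<1/2$, take $\theta\equiv1/2$. The algorithm wins $o(T)$ auctions, although $\mathrm{OPT}=1/2$.
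- If $\hat v\ge1/2$, take $\theta=1/2$ when $v\le1/10$ and $\theta=\infty$ otherwise. The algorithm buys almost everything available, and its true RoS tends to $1/10$.

The two markets have the same calibration law. They differ in the win rate.

**Comparison of levels.** Let $v$ be uniform on $[0.1,0.6]$ and $\theta$ uniform on $[0,1]$. Then $W(b)=b/10+b^2/4$ and $P(b)=b^2/2$. The first three rows below treat $\hat v$ as the true value.

| Adjustment | $\hat v$ | Win rate | Spend | Guaranteed reward | Guaranteed RoS |
|---|---|---|---|---|---|
| Level $1$ | 0.60 | 1.0 | 0.500 | 0.350 | 0.70 |
| Mean value | 0.35 | 0.7 | 0.245 | 0.193 | 0.79 |
| Level $0$ | 0.10 | 0.2 | 0.020 | 0.030 | 1.50 |
| Win-rate level, $\kappa=4/3$ | 0.30 | 0.4 | 0.080 | 0.080 | 1.00 |

## 5 Conclusion

When RoS must hold for unobserved values under arbitrary adverse selection, the quantile level should equal the win rate. This level can be learned from allocations and payments alone, and we have determined the minimax cost of learning it. It remains open to find the exact benchmark and rate when allocations are fractional but each request has a single value.

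## Appendix A Proofs of Main Results

### A.1 Proof of Lemma 1

For (a), integrate $(s-d)\mathbf 1\{\theta\le b\}\ge-(d-s)_+$ over $u$.

For (b), we have
$$L_k(q)-dq+H_k(d)=\int_0^q(Q_k-d)_++\int_q^1(d-Q_k)_+\ge0.$$
Equality holds exactly when $F_k(d-)\le q\le F_k(d)$.

For (c), note that $\hat H_k(d)-H_k(d)=\int_{-\infty}^d(\hat F_k-F_k)$, and the integrand vanishes outside $[-1,1]$. Apply the Dvoretzky–Kiefer–Wolfowitz–Massart inequality $\mathbb P(\|\hat F_k-F_k\|_\infty>y)\le2e^{-2ny^2}$ and a union bound over $k$. ∎

### A.2 Proof of Theorem 1

For (a), apply Lemma 1(a) with $d$ a $q_k(\pi)$-quantile in group $k$. Then take expectations and use Lemma 1(b).

For (b), the algorithm never sees a value during the campaign. Hence
$$a(z,\theta)=\frac1T\sum_t\mathbb P(b_t\ge\theta\mid z_t=z)$$
is the same function in all markets with the given laws. Given $z_t$, the bid is independent of the rest of request $t$. So the average expected reward is $\mathbb E[v\,a(z,\theta)]$ and the average expected spend is $\mathbb E[\theta\,a(z,\theta)]$, with $\infty\cdot0=0$.

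The function $a$ is nonincreasing and left-continuous in $\theta$. For $y\in(0,1]$, the set $\{\theta\in[0,1]:a(z,\theta)\ge y\}$ is therefore either an interval $[0,\pi_y(z)]$ or empty. In the second case put $\pi_y(z)=-1$. Then
$$a(z,\theta)=\int_0^1\mathbf 1\{\theta\le\pi_y(z)\}\,dy.$$

We now give the lowest scores to the impressions most likely to be won. Put $X(u)=-a(z,\theta(u))$, and let $A_k$ be the distribution function of $X$ in group $k$. For each request draw an independent uniform variable $\zeta$, and set
$$Y(u)=(1-\zeta)A_k(X(u)-)+\zeta A_k(X(u)),\qquad s(u)=Q_k(Y(u)).$$
Given the group, $Y$ is uniform, so $s$ has law $F_k$. The values lie in $[0,1]$ by the support condition, and indivisible requests remain indivisible.

The event $\{\theta\le\pi_y(z)\}=\{X\le-y\}$ coincides almost surely with $\{Y\le q_k(\pi_y)\}$. Thus $\pi_y$ earns exactly $W(\pi_y)$, for every $y$. The algorithm's average reward and spend equal $\int_0^1(W(\pi_y),P(\pi_y))\,dy$, which lies in $\mathcal R$. ∎

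### A.3 Proof of Theorem 2

We exchange two maximizations, as in Toland's duality [18]. For $d\in[-1,1]^K$, let
$$\Psi(\pi,d)=\mathbb E\big[(\kappa(\hat\mu(z)+d_{k(z)})-\theta)\mathbf 1\{\theta\le\pi(z)\}\big]-\kappa\sum_k\omega_kH_k(d_k).$$
By Lemma 1(b), $\max_d\Psi(\pi,d)=\kappa W(\pi)-P(\pi)$, and the maximizers are the vectors of $q_k(\pi)$-quantiles.

For fixed $d$, a rule maximizes $\Psi(\cdot,d)$ exactly when it wins and loses as stated in (b). In particular, $\pi_d=\kappa(\hat\mu+d_k)$ does so. The map $d\mapsto\Psi(\pi_d,d)$ is continuous, so it has a maximizer $d^*$.

The pair $(\pi_{d^*},d^*)$ maximizes $\Psi$ jointly, and hence in $d$ alone. This gives (a). Any pair $(\pi,d)$ as in (b) also maximizes $\Psi$ jointly, and hence in $\pi$ alone. This gives (b).

For (c), the open quadrant $\{W>W^*,\,P<P^*\}$ misses $\mathcal R$, because its points satisfy the constraints of (1). By separation, $(W^*,P^*)$ maximizes $c_1W-c_2P$ over $\mathcal R$ for some $c_1,c_2\ge0$, not both zero. Since $(0,0)\in\mathcal R$ and $P^*>0$, we have $c_1>0$. Since $W^*<\max_{\mathcal R}W$, we have $c_2>0$. Take $\kappa=c_1/c_2$. ∎

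### A.4 Proof of Lemma 2

We drop the group index, and all sums are over calls. The function $h_t$ is $1$-Lipschitz. On $[-1,1]$, both $f_t$ and $\hat H$ take values in $[0,2]$. Single-round expectations are conditional on the past and on $(a_t,f_t)$.

We use the standard exponential-weights inequality [8]. Let $\phi_t$ be the exponential-weights distributions on a finite set $E$, with rate $\eta$ and losses $\ell_t\ge-1/\eta$. Then, for every $e\in E$,
$$\sum_t\big(\langle\phi_t,\ell_t\rangle-\ell_t(e)\big)\le\frac{\ln|E|}\eta+\eta\sum_t\langle\phi_t,\ell_t^2\rangle.\tag{4}$$

**Step 1. Indivisible Requests.**

Here $f_t(d)=(d-c_t)_+$, where $c_t=\theta_t/\kappa_t-m_t$. By (3), the learner sees whether $d_t\ge c_t$, and in that case it learns $c_t$.

Let $N=\lceil\sqrt S\rceil$, let $E$ be the grid of spacing $1/N$ in $[-1,1]$, and let $\eta=1/(4N)$. Play $1$ with probability $1/(2N)$, and otherwise sample from $\phi_t$. Let $\sigma_t$ be the probability that $d_t\ge c_t$. Use the losses
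$$\ell_t(e)=a_t\big[\hat H(e)-f_t(e)\mathbf 1\{d_t\ge c_t\}/\sigma_t\big].$$
If $c_t>1$, then $f_t=0$ on $E$ and the second term is taken to be zero. Otherwise $\sigma_t\ge1/(2N)$. In both cases $\ell_t\ge-1/\eta$ and $\mathbb E\ell_t=-a_th_t$.

Since $\phi_t\{e\ge c_t\}\le2\sigma_t$, we have $\mathbb E\langle\phi_t,\ell_t^2\rangle\le4+8=12$. Forced play costs at most $2/N$ per call, and discretization at most $1/N$. By (4), the regret is at most $4N\ln(2N+1)+6\,\mathbb E[\#\text{calls}]/N$, as required.

**Step 2. Cells for Divisible Lots.**

Let $N=\lceil S^{1/9}\rceil$. For an interval $I$, let $I^*$ be the open interval with the same center and three times the length. Cut $[-1,1]$ into $2N$ equal intervals. Repeatedly bisect every interval with $|I|\,\hat F(I^*)>N^{-2}$.

For a fixed length $l$, each point lies in at most three of the sets $I^*$. So at most $3lN^2$ intervals of that length are bisected. Summing over $l=2^{-j}/N$ gives at most $6N$ bisections. We obtain cells $I_1,\dots,I_J$ with $J\le8N$.

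For $d,y\in I_i$, we have
$$\hat H(y)+\hat H(2d-y)-2\hat H(d)=\int(|y-d|-|s-d|)_+\,d\hat F(s)\le|I_i|\,\hat F(I_i^*)\le N^{-2}.$$
Because $f_t$ is convex, it follows that
$$h_t(y)+h_t(2d-y)\ge2h_t(d)-N^{-2}.\tag{5}$$

**Step 3. The Learner.**

In each cell take an $N^{-4}$-net $E_i$ with at most $N^3+1$ points. Keep exponential weights $\phi_{t,i}$ on $E_i$ with rate $N^{-5}$, and $\phi_t$ on the cells with rate $N^{-5}/256$. Put
$$\gamma=\frac1{4N^2},\qquad \sigma_t(i)=\Big(1-\frac1{2N^4}\Big)\phi_t(i)+\frac1{2N^4J}\ \ge\ \frac1{16N^5}.$$
Draw $i_t\sim\sigma_t$, then $d\sim\phi_{t,i_t}$, and then $y$ uniformly from $I_{i_t}$. Play

- $d$ with probability $1-2\gamma$ (an *ordinary* round),
- $y$ with probability $\gamma$ (a *probe*),
- $2d-y$ with probability $\gamma$.

For every cell $i$ and every $e\in E_i$, use the losses
$$\ell_{t,i}(e)=\frac{a_t|I_i|\big(1-h_t'(y)\mathbf 1\{y\le e\}\big)}{\gamma\,\sigma_t(i)}\,\mathbf 1\{i_t=i,\ \text{probe}\},$$
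$$\ell_t(i)=\frac{a_t(2-h_t(d))}{(1-2\gamma)\,\sigma_t(i)}\,\mathbf 1\{i_t=i,\ \text{ordinary}\}-B_t(i),\qquad B_t(i)=\frac{16}{N^5\sigma_t(i)}\le256.$$
They can be computed from (3), and they satisfy the condition of (4).

**Step 4. Regret of the Learner.**

Write $A_t(i)=a_t\langle\phi_{t,i},h_t\rangle$. Integrating over $y$ gives
$$\mathbb E\ell_{t,i}(e)=a_t\big(|I_i|+h_t(\inf I_i)-h_t(e)\big),\qquad \mathbb E\ell_{t,i}(e)^2\le\frac{4|I_i|^2}{\gamma\,\sigma_t(i)}\le\frac{16}{\sigma_t(i)}.$$
So (4) yields, for $e\in E_i$,
$$\mathbb E\sum_ta_th_t(e)\le\mathbb E\sum_t\big(A_t(i)+B_t(i)\big)+N^5\ln(N^3+1).\tag{6}$$

At the outer level, $\mathbb E\ell_t(i)=2a_t-A_t(i)-B_t(i)$ and $\mathbb E\ell_t(i)^2\le32/\sigma_t(i)+256^2$. Since $\phi_t\le2\sigma_t$ and $J\le8N$, we get $\mathbb E\langle\phi_t,\ell_t^2\rangle=O(N)$ and $\langle\phi_t,B_t\rangle=O(N^{-4})$. So (4) yields
$$\mathbb E\sum_t\big(A_t(i)+B_t(i)\big)\le\mathbb E\sum_t\big(\langle\phi_t,A_t\rangle+O(N^{-4})\big)+256N^5\ln(8N).\tag{7}$$

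Finally, (5) gives
$$\mathbb E[a_th_t(d_t)]\ge\langle\sigma_t,A_t\rangle-\gamma N^{-2}\ge\langle\phi_t,A_t\rangle-3N^{-4}.$$
Combine this with (6), (7) and the net error of $N^{-4}$ per call. The regret is $O(N^5\ln(2N)+N^{-4}\,\mathbb E[\#\text{calls}])$, which is the claim for $\beta=5/9$. ∎

### A.5 Proof of Theorem 3

Payments are at most $1$, so line 1 enforces the budget. Condition on calibration data satisfying Lemma 1(c). Let $\tau$ be the number of rounds played before line 1 stops the bidder, with $\tau=T$ if it never does.

Since $x_t(b_t)=0$ whenever $m_t+d_t<0$, we have $w_t\in[-3,5]$ and $g_t\in[-5,4]\times[-1,1]$. Put $y_t=(\lambda_t,\nu_t)$ and
$$\mathcal L_t(d)=(1+\lambda_t)(h_t(d)+\delta)+\nu_t\rho.$$
By (3), $\mathcal L_t(d_t)=w_t-\langle y_t,g_t\rangle$.

**Step 1. One Epoch.**

In this step, sums are over one epoch and expectations are conditional on its start.

Fix a rule $\pi$ and $q_k(\pi)$-quantiles $d_k^\pi$. Define
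$$w^\pi(z,\theta)=(\hat\mu(z)+d^\pi_{k(z)})\mathbf 1\{\theta\le\pi(z)\}-H_{k(z)}(d^\pi_{k(z)}),\qquad p^\pi(z,\theta)=\theta\,\mathbf 1\{\theta\le\pi(z)\}.$$
Their means under $\bar{\mathcal P}$ are $W=W(\pi)$ and $P=P(\pi)$. The definition of $f_t$ and Lemma 1(c) give
$$\mathcal L_t(d^\pi_{k_t})\ge\int_0^1\big[(1+\lambda_t)w^\pi-(\lambda_t+\nu_t)p^\pi\big](z_t,\theta_t(u))\,du+\nu_t\rho.$$
The integrand is at most $8D$ in absolute value. So replacing $\mathcal P_t$ by $\bar{\mathcal P}$ changes its mean by at most $16D\,\mathsf d_{\rm TV}(\mathcal P_t,\bar{\mathcal P})$.

Both $y_t$ and the membership of round $t$ in the epoch are determined before request $t$. Put $R=2C_1K^{1-\beta}T^\beta\ln(2T)$. Summing Lemma 2 over the groups gives
$$\mathbb E\sum_t\mathcal L_t(d_t)\ge\mathbb E\sum_t\big[W+\lambda_t(W-P)+\nu_t(\rho-P)\big]-D(2R+16\,\mathrm{MD}).\tag{8}$$
This inequality is affine in $(W,P)$, so it extends to all of $\mathcal R$. For the abstaining rule with $d_k^\pi=-1$, the integrand vanishes. Thus (8) holds at $(0,0)$ without the $\mathrm{MD}$ term.

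The usual bound for projected gradient ascent, with $\|g_t\|^2\le26$, gives $\sum_t\langle y-y_t,g_t\rangle\le14D\sqrt T$ for all $y\in[1/T,D]^2$. Take $y=(1/T,1/T)$, except that an overflowing coordinate, if there is one, is set to $D$. Then
$$\sum_t\langle y_t,g_t\rangle\ge DV\,\mathbf 1\{\text{overflow}\}-14D\sqrt T-6.$$
Choose $C_0$ so that $V\ge4(2R+16M+14\sqrt T+6)$. Adding the last display to (8) gives
$$\mathbb E\sum_t(W-w_t)\le DV\big(\tfrac14-\mathbb P(\text{overflow})\big).\tag{9}$$
This holds for $W=0$ always, and for $W=\mathrm{OPT}$ when $\mathrm{MD}\le M$.

**Step 2. Summing over Epochs.**

Let $J$ be one plus the number of overflows. The gain from each overflow pays for the next epoch: summing (9) with $D=2^j$ gives
$$\mathbb E\sum_{t\le\tau}(W-w_t)\le\frac V4\Big(1-\sum_{j\ge1}2^j\,\mathbb P(J>j)\Big).\tag{10}$$
For $W=0$, the left side is at least $-5T$. Since $V\ge20$, we obtain $\mathbb P(J>j)\le2T\cdot2^{-j}$. Hence $\mathbb EJ=O(\ln(2T))$, and $J=O(\ln(2T/\alpha))$ with probability at least $1-\alpha/2$. By line 7,
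$$\text{each coordinate of }\sum_{t\le\tau}g_t\text{ is at most }J(V+4).\tag{11}$$

**Step 3. From Credited Value to True Value.**

Let $X_t=\int_0^1(d_t-s_t(u))_+\,du-H_{k_t}(d_t)$. Lemma 1 gives
$$r_t(b_t)\ge w_t-2\delta-X_t.$$
The adjustment $d_t$ depends on request $t$ only through $k_t$. By Assumption 2, $X_t\mathbf 1\{t\le\tau\}$ is therefore a martingale difference, and it is bounded by $3$. Azuma's inequality gives $\sum_{t\le\tau}X_t\le3\sqrt{2T\ln(2/\alpha)}$ with probability at least $1-\alpha/2$. Together with the first coordinate of (11), this proves (a).

If $\tau<T$, the second coordinate of (11) gives $\rho T-1<\rho\tau+J(V+4)$. So $\mathbb E[T-\tau]=O(V\ln(2T)/\rho)$. By (10),
$$T\cdot\mathrm{OPT}-\mathbb E\,\mathrm{Reward}\le\mathrm{OPT}\cdot\mathbb E[T-\tau]+V/4+2\delta T.$$
Since $\mathrm{OPT}\le2$, this proves (b). ∎

### A.6 Proof of Theorem 4

It suffices to prove the two terms separately. Throughout, $\hat\mu=0$. In Steps 1–4, the feature is the group, which is uniform on $[K]$. For a large absolute constant $A$, choose
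$$N=\lceil AS^{1/9}\rceil,\ \ \varepsilon=\Delta^4\quad\text{(lots)},\qquad\quad N=\lceil A\rceil,\ \ \varepsilon=\Delta^4/\sqrt S\quad\text{(indivisible)},$$
where $\Delta=1/(2N)$. In both cases $\varepsilon S=\Omega(S^\beta)$.

**Step 1. The Markets.**

Let $G_0$ have atoms of mass $13/32$, $1/32$ and $1/16$ at $0$, $1/2$ and $\infty$, and density $1$ on $(1/2,1]$. Split $(1/2,1]$ into cells $I_1,\dots,I_N$ of length $\Delta$, with midpoints $c_i$. Let $O_i=\{b\in I_i:|b-c_i|>\Delta/4\}$.

Fix a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Put $\psi_i(b)=\varepsilon\psi((b-c_i)/\Delta)$. Obtain $G_i$ from $G_0$ by adding $\psi_i''=O(\Delta^2)$ to the density.

An impression is worth $1/4$ if $\theta\le1/2$, worth $c_j/2$ if $\theta\in I_j$, and worth $1/2$ if $\theta=\infty$. All the $G_i$ give each cell the same mass, so the calibration data have the same law under all of them. Value is nondecreasing in $\theta$, so the expected reward of a bid $b$ is exactly $W(b)$.

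In a group of *type* $i\in\{0,\dots,N\}$, requests are generated as follows.

- An indivisible request has $\theta\sim G_i$.
- In a lot, the critical bids are distributed as $G_i$, with the three atoms changed by $\xi$, $\zeta$ and $-\xi-\zeta$. The shocks $\xi,\zeta$ are independent, with density $32\cos^2(16\pi y)$ on $[-1/32,1/32]$.

**Step 2. The Benchmark.**

Let $\Phi_i(b)=2W(b)-P(b)$ under type $i$, and let $\Phi^*=13/64+\Delta^2/8$. Direct integration gives $\Phi_0(b)=\Phi^*-(b-c_j)^2/2$ on $I_j$, and $\Phi_0\le13/64$ outside $(1/2,1]$. Integration by parts gives $\Phi_i-\Phi_0=\psi_i-(b-c_i)\psi_i'$. This difference equals $\varepsilon$ on $I_i\setminus O_i$, is $O(\varepsilon)$ on $O_i$, and vanishes elsewhere. For large $A$, therefore,
$$\Phi_0\le\Phi^*-\frac{\Delta^2}{32}\sum_j\mathbf 1_{O_j},\qquad \Phi_i\le\Phi^*+\varepsilon\mathbf 1_{I_i}\quad(i\ge1).\tag{12}$$

Under every type, $W(c_j)-P(c_j)=5/32-c_j^2/4+O(\Delta)$. Up to $O(\Delta)$, this runs from $3/32$ at $c_1$ to $-3/32$ at $c_N$. So any $c_j$ can be mixed with $c_1$ or $c_N$ to make $W=P$, with weight at least $2/5$ on $c_j$.

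The reward of such a mixture equals its mean of $\Phi_i$. Thus a group can feasibly earn $\Phi^*$ per request under type $0$, and at least $\Phi^*+2\varepsilon/5$ under any other type.

Regret plus expected violation equals $T\cdot\mathrm{OPT}-\mathbb E[2\,\mathrm{Reward}-\mathrm{Spend}]$. It is therefore at least the sum over groups $k$ of
$$\Lambda_i=S\Big(\Phi^*+\frac{2\varepsilon}5\mathbf 1\{i\ne0\}\Big)-\mathbb E_i\sum_{t:k_t=k}\Phi_i(b_t),$$
where $i$ is the type of group $k$.

Draw the types independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[N]$. Fix a group $k$ and the types of the other groups. It suffices to show that
$$\Lambda_0+\frac1N\sum_{i\ge1}\Lambda_i\ge\frac{\varepsilon S}5.\tag{13}$$
Indeed, some choice of types then has regret plus violation at least $K\varepsilon S/10=\Omega(K^{1-\beta}T^\beta)$.

Let $n_i$ and $o_i$ count the bids of group $k$ in $I_i$ and in $O_i$. By (12),
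$$\Lambda_0\ge\frac{\Delta^2}{32}\sum_i\mathbb E_0o_i\ge0,\qquad \Lambda_i\ge\varepsilon\Big(\frac{2S}5-\mathbb E_in_i\Big)\ge-\frac{3\varepsilon S}5.\tag{14}$$
If $\Lambda_0\ge\varepsilon S$, then (13) follows. From now on, assume $\Lambda_0<\varepsilon S$.

**Step 3. The Information Collected.**

The *affinity* of two laws is $\int\sqrt{d\mathbb P\,d\mathbb Q}$. Let $e_i(b)$ be one minus the affinity between the laws of the feedback to bid $b$ under types $0$ and $i$. Put $Z_i=\sum_{t:k_t=k}e_i(b_t)$ and $\chi=\frac1N\sum_i\mathbb E_0Z_i$.

For indivisible requests, the feedback is a function of $\theta$. So $e_i(b)\le\int(\psi_i'')^2=O(\varepsilon^2\Delta^{-3})$, and $\chi=O(\Delta^5)$.

For lots, $e_i(b)=0$ outside $I_i$. For $b\in I_i$, the feedback $(x,p)$ equals its mean plus $(\xi+\zeta,\zeta/2)$. The two means differ by $(\psi_i',\,b\psi_i'-\psi_i)$. The square root of the noise density is Lipschitz with compact support, so
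$$e_i(b)=O(\psi_i^2+\psi_i'^2)=O(\Delta^8\mathbf 1_{I_i}+\Delta^6\mathbf 1_{O_i}).$$
By (14), $\sum_i\mathbb E_0o_i\le32\Delta^2S$. Hence $\chi=O(\Delta^8S/N)=O(A^{-9})$.

In both cases, $\chi\to0$ as $A\to\infty$, uniformly in $S$.

**Step 4. Change of Measure.**

Fix $\eta\in(0,1)$. Modify the algorithm so that it abstains from the first round in which its bid would push $Z_i$ above $\eta$. Condition on its random draws, the calibration data and the sequence of groups.

The two laws of the modified transcript have affinity at least $1-\eta$. This follows by induction on the number of rounds: a first round with cost $e\le\eta$ leaves affinity at least $(1-e)(1-(\eta-e))\ge1-\eta$. Their total variation distance is thus at most $\sqrt{2\eta}$.

The modification has no effect on the event $\{n_i\le S/10,\ Z_i\le\eta\}$. Therefore
$$\mathbb P_i(n_i>S/10)\le\mathbb P_0(n_i>S/10)+\mathbb P_0(Z_i>\eta)+\sqrt{2\eta}.$$
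By Markov's inequality, the average of the right side over $i$ is at most $10/N+\chi/\eta+\sqrt{2\eta}$. Choosing $\eta$ small and then $A$ large makes this at most $1/200$.

The number of requests in group $k$ is binomial, with second moment at most $2S^2$. The Cauchy–Schwarz inequality now gives
$$\frac1N\sum_i\mathbb E_in_i\le\frac S{10}+\sqrt{\frac{2S^2}{200}}=\frac S5.$$
Together with (14), this proves (13).

**Step 5. The Calibration Term.**

Let only one group occur, with indivisible requests, $\theta\equiv1/2$, and values in $\{0,1\}$. Such requests are also allowed in the general class. Consider the two markets with mean value $1/2\pm\eta$, where now $\eta=1/(8\sqrt n)$.

Only the calibration data distinguish these markets. Their Kullback–Leibler divergence is at most $32n\eta^2/3=1/6$. By Pinsker's inequality, the expected numbers of wins differ by at most $0.3T$.

In the market with the higher mean, $\mathrm{OPT}=1/2+\eta$. If the algorithm wins at most $T/2$ auctions there in expectation, its regret is at least $T/4$. Otherwise it wins at least $T/5$ auctions in expectation in the other market. Its expected violation there is at least $\eta T/5=T/(40\sqrt n)$. ∎
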